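# How much do peers matter? Sharp randomization bounds for group formation experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** A randomization test can show that randomly assigned peers affect outcomes, but it does not say by how much. We ask what the randomization alone reveals about the mean squared deviation of outcomes from their averages over all groupings. For groups of a fixed common size, formed by complete or stratified randomization, the best asymptotic lower bound is a squared Wasserstein distance from the within-group law of outcomes to the laws with independent members. A finite-sample valid confidence bound converges to it. Given the within-group correlation, the linear-in-means model makes this distance smallest. For completely randomized designs, we give a tractable permutation bound that is valid for arbitrary potential outcomes and asymptotically optimal in the Gaussian linear-in-means model with a positive peer effect. For binary outcomes without attributes, we compute the distance exactly for pairs, and to first order near independence for every group size. Between paired roommates, a correlation of 0.1 implies that peers account for at least 0.25% of the variance of jointly Gaussian outcomes, and at least 5.1% of the variance of balanced binary ones. Both bounds are sharp.

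## 1 Introduction

Group formation experiments use a lottery to place students in dorm rooms or managers in meeting groups. Basse, Ding, Feller and Toulis (2024) construct exact permutation tests for these designs. Like Li et al. (2019), they interpret the results through an exposure mapping, which assumes that peers act only through a recorded attribute. They point out that their tests remain valid without this assumption, and leave open what a rejection then means. A student entering the housing lottery has a question that mentions no attribute at all: how much will the draw move my grades?

In this paper, we study that question for the average student. Our target, $\Delta^2$, is the mean squared gap between each unit's observed outcome and that unit's average outcome over the lottery. We place no restriction on the potential outcomes. The data are then compatible with peers mattering a great deal, so the task is to find how little they can matter.

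The first obstacle is that no unit's average outcome can be estimated from one grouping. These averages are fixed before the lottery, however, so those of group-mates are nearly independent. Our first contribution is to show that this fact is all the information there is. For groups of fixed equal size, the sharp asymptotic lower bound solves an optimal transport problem (Theorem 1). It is the variance explained by the usual exposure plus a term that the exposure misses (Proposition 1).

The general bound is impractical. Our second contribution is a procedure for completely randomized designs that needs one permutation distribution and a two-dimensional search (Theorem 2). It is valid in finite samples. In the Gaussian linear-in-means model with a positive peer effect, it is asymptotically as tight as any bound that assumes the model (Theorem 3).

Our third contribution concerns binary outcomes without attributes. We solve the transport problem for pairs (Theorem 4), and to first order near independence for any group size (Theorem 5). The bound is then of first order in the within-group dependence, whereas for Gaussian outcomes it is of second order.

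Two lines of work are closest to ours. The first reads social interactions from excess between-group variance (Glaeser, Sacerdote and Scheinkman, 1996; Graham, 2008), and obtains magnitudes inside a model. Fu, Samii and Wang (2026) take a design-based view. They use the same unit-level averages to define treatment effects, and use the intraclass correlation to test for interference. The second line inverts randomization tests to bound a realized, unobserved effect (Rosenbaum, 2001, 2007). In particular, Choi (2023) bounds the number of units affected by others' treatments, for binary outcomes and with asymptotic coverage. We borrow this inversion. Our transport bound plays the role that Fréchet–Hoeffding bounds play for treatment effect variation (Heckman, Smith and Clements, 1997; Ding, Feller and Miratrix, 2019). To our knowledge, the sharp bound for group formation has not been studied before.

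## 2 Setup and framework

### 2.1 Notation and designs

There are $N=mK$ units, to be divided into $K\ge2$ groups of size $m\ge2$. Unit $i$ has an attribute $A_i$ in a finite set $\mathbb A$. "No attributes" means $|\mathbb A|=1$. In all limits, $K\to\infty$ with $m$ and $\mathbb A$ fixed.

Let $Z$ denote the partition. The design is *symmetric* if the law of $Z$ is invariant under permutations of units that preserve attributes. The stratified design of Basse et al. (2024) is symmetric. So is the *completely randomized* design, in which $Z$ is uniform.

The potential outcomes $Y(Z)\in\mathbb R^N$ form an arbitrary fixed table. We observe $Z^{\rm obs}$ and $Y^{\rm obs}=Y(Z^{\rm obs})$.

### 2.2 The size of peer effects

With expectations taken over the design, define
$$
\mu_i=E\,Y_i(Z),\qquad \Delta^2=\frac1N\sum_{i=1}^N(Y_i^{\rm obs}-\mu_i)^2 .
$$
Like an attributable effect, $\Delta$ depends on the realized assignment. Its mean square $E\Delta^2=N^{-1}\sum_i\operatorname{Var}Y_i(Z)$ is half the expected squared change in a unit's outcome if the lottery is rerun, averaged over units. It vanishes exactly when the grouping affects nobody.

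Fix $\alpha\in(0,1)$ and let $z_\alpha=\Phi^{-1}(1-\alpha)$. A statistic $\hat\Delta$ is a *valid bound* if $\Pr(\hat\Delta\le\Delta)\ge1-\alpha$ for every table of potential outcomes.

### 2.3 A toy example and the main idea

Give students independent standard normal abilities $X_i$, pair them at random, and let $j$ be the roommate of $i$. Compare
$$
Y_i=X_i+0.05X_j\qquad\text{with}\qquad Y_i=0.05X_i+X_j .
$$
The data have the same distribution in the two cases, with a within-room correlation of about 0.1. A random effects analysis would assign 10% of the variance to the room. The roommate actually accounts for 0.25% in the first case and 99.75% in the second.

Could the share be below 0.25%? The $\mu$-values of two roommates are nearly independent, and their outcomes are not. The deviations $Y_i^{\rm obs}-\mu_i$ must therefore be large enough to turn an independent pair into a correlated one. The smallest such deviation is a transport cost, and here it is attained by the first mechanism.

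## 3 Sharp bounds in symmetric designs

This section identifies the best possible bound, without regard to computation.

### 3.1 Distance to independence

For $u\in\mathbb R^N$, pick a group of $Z$ at random, list its members in random order, and record their attributes and $u$-values. Call the resulting law $\hat P(u,Z)$. More generally, a *group law* $P$ is an exchangeable law of $(a_j,y_j)_{j=1}^m$ on $(\mathbb A\times\mathbb R)^m$ with finite second moments. Convergence of group laws means weak convergence together with convergence of second moments.

**Definition 1.** Let $(a,y)\sim P$. A *baseline* is a square-integrable random vector $x\in\mathbb R^m$, jointly distributed with $(a,y)$, whose coordinates are independent given $a$, with $x_j\sim\nu_{a_j}$ for some family of laws $\nu$ indexed by $\mathbb A$. Its *cost* is $m^{-1}E\|y-x\|^2$. Let $D(P)^2$ be the infimum of the cost.

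Write $\pi_a$ for the probability of the attribute vector $a$, $P_a$ for the conditional law of $y$, and $\mathcal W$ for the quadratic Wasserstein distance. Then
$$
D(P)^2=\inf_\nu\ \frac1m\sum_{a\in\mathbb A^m}\pi_a\,\mathcal W^2\big(P_a,\ \nu_{a_1}\otimes\cdots\otimes\nu_{a_m}\big).\tag{1}
$$
Transport distances to the product of the marginals are known measures of dependence (Mordant and Segers, 2022). In (1) the marginals are free, because peers may change them too.

### 3.2 Main result: validity and sharpness

Let $d(u,Z)=D(\hat P(u,Z))$ and
$$
\varepsilon_N=\min_{J\in\mathbb N}\Big\{2/J+3\big[(|\mathbb A|J)^m/K\big]^{1/4}\Big\},
$$
which tends to zero.

**Procedure 1** (symmetric designs).

1. Clip each observed outcome to $[-\varepsilon_N^{-1/2},\varepsilon_N^{-1/2}]$, and call the result $\tilde Y$.
2. Report $\hat\Delta_1=\{d(\tilde Y,Z^{\rm obs})-\varepsilon_N^{1/2}/\alpha\}_+$.

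We say that the data are *sampled from $P$* if two conditions hold. First, the frequencies of group compositions converge in probability to those under $P$. Second, given $Z^{\rm obs}$, the groups' outcome vectors are independent with laws $P_a$, where $P_a$ is the point mass at zero if $\pi_a=0$.

**Theorem 1.** *Consider a sequence of symmetric designs.*

*(a) The bound $\hat\Delta_1$ is valid for every $N$. If $\hat P(Y^{\rm obs},Z^{\rm obs})\to P$ in probability, then $\hat\Delta_1\to D(P)$ in probability.*

*(b) If the data are sampled from $P$, then every sequence of valid bounds $\tilde\Delta$ satisfies*
$$
\limsup_N\ \Pr\{\tilde\Delta>D(P)+\epsilon\}\le\alpha\qquad\text{for all }\epsilon>0 .
$$
*This holds even if validity is required only for tables in which each outcome depends on the unit's own group alone.*

Thus ruling out interference between groups does not improve the bound. Nor is there a useful bound from above. In a completely randomized design without attributes, draw the outcomes of every possible group independently from $P$. Each $\mu_i$ then averages $\binom{N-1}{m-1}$ independent terms, so $\Delta^2$ converges to the whole variance of $y_1$.

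### 3.3 What the exposure explains, and what it misses

By exchangeability, $E(y_1\mid a)$ depends only on $a_1$ and the multiset $w_1=\{a_2,\dots,a_m\}$, which is the exposure of Basse et al. (2024). Define the variance explained by the exposure, the residuals, and their correlation by
$$
V_W=E\operatorname{Var}\{E(y_1\mid a)\mid a_1\},\qquad e_j=y_j-E(y_j\mid a),\qquad r=\frac{Ee_1e_2}{Ee_1^2}.
$$

**Proposition 1.** *Suppose $Ee_1^2>0$, and let $P^e$ be the law of $(a,e)$. Then*
$$
D(P)^2=V_W+D(P^e)^2\ \ge\ V_W+\Psi_m(r)\,Ee_1^2,
$$
*where*
$$
\Psi_m(r)=\frac{m-1}{m^2}\Big(\sqrt{1+(m-1)r}-\sqrt{1-r}\Big)^2 .
$$
*Equality holds if $e_j=x_j+\gamma\bar x$ for some $\gamma\ge-1$ and some baseline $x$ with $E(x\mid a)=0$, where $\bar x=m^{-1}\sum_jx_j$.*

The inequality is a moment bound of the kind given by Gelbrich (1990). The equality case covers the linear-in-means model (Manski, 1993),
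$$
y_j=h(a_j,w_j)+\beta\,\bar y_{-j}+\epsilon_j,\qquad|\beta|<1,
$$
when the errors are independent given $a$, with laws that depend only on own attribute. That model is therefore least favorable for given second moments. For small $r$, we have $\Psi_m(r)\approx(m-1)r^2/4$.

## 4 Using the analysis of variance to construct a tractable bound

Procedure 1 converges slowly and requires solving (1). We now take the design to be completely randomized, ignore attributes, and aim at the moment bound in Proposition 1.

### 4.1 Angles and permutation distributions

Let $\Pi_Z$ be the orthogonal projection onto centered vectors that are constant on groups. For nonconstant $u$, let $u^\circ$ be $u$ centered and scaled to unit length, and put $R^2(u,Z)=\|\Pi_Zu^\circ\|^2$. This is the $R^2$ from regressing $u$ on group indicators. Define
$$
\rho=\frac{K-1}{N-1},\qquad \sigma_N^2=\frac{2(m-1)(N-m)}{m^2(N-1)(N-3)},\qquad s^2=\frac1N\sum_i(Y_i^{\rm obs}-\bar Y^{\rm obs})^2 .
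$$
Let $\theta,\theta_0\in[0,\pi/2]$ satisfy $\sin^2\theta=R^2(Y^{\rm obs},Z^{\rm obs})$ and $\sin^2\theta_0=\rho$.

If $\sin^2\theta_\mu=R^2(\mu,Z^{\rm obs})$, the angle between the centered vectors $Y^{\rm obs}$ and $\mu$ is at least $|\theta-\theta_\mu|$. Hence $\Delta\ge s\sin|\theta-\theta_\mu|$. The difficulty is that the permutation distribution of $\theta_\mu$ depends on the unknown $\mu$. The next lemma shows that it changes little, on its own scale, when $\mu$ is rotated slightly.

**Lemma 1.** *For centered unit vectors $u,v$ and uniform $Z$, we have $E\,R^2(u,Z)=\rho$, $\operatorname{Var}R^2(u,Z)\le\sigma_N^2$, and*
$$
E\{R^2(u,Z)-R^2(v,Z)\}^2\le2\sigma_N^2\,(1-\langle u,v\rangle^2).
$$

The first two statements are classical; see Box and Andersen (1955). The third lets us use a single reference vector, chosen to be close to the candidates for $\mu$ that determine the bound.

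**Procedure 2** (completely randomized design). If $s=0$ or $\theta\in\{0,\pi/2\}$, report zero. Otherwise:

1. Write $(Y^{\rm obs})^\circ=v_B\sin\theta+v_W\cos\theta$, where $v_B$ and $v_W$ are the normalized between-group and within-group components.
2. Remove the excess between-group variance by setting $v=v_B\sin\theta_0+v_W\cos\theta_0$.
3. Compute the permutation tail $G(c)=\Pr\{R^2(v,Z')\ge c\}$, with $v$ fixed and $Z'$ uniform.
4. For each $\xi=(\xi_1,\xi_2)$ in the closed unit disc, set $\kappa(\xi)=1-(\xi_1\sin\theta_0+\xi_2\cos\theta_0)^2$ and
$$
\mathrm{pval}(\xi)=\inf_{t>0}\big\{G(\xi_1^2-t)+2\sigma_N^2\kappa(\xi)/t^2\big\}.
$$
5. Report $\hat\Delta_2\ge0$ given by
$$
\hat\Delta_2^2=s^2\inf\big\{1-(\xi_1\sin\theta+\xi_2\cos\theta)^2:\ \mathrm{pval}(\xi)>\alpha\big\}.
$$

Here $\xi$ stands for the coordinates of $\mu^\circ$ along $v_B$ and $v_W$. The point $\xi=0$ is always retained, so $\hat\Delta_2\le s$.

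### 4.2 Validity and optimality

**Theorem 2.** *Consider the completely randomized design without attributes.*

*(a) The bound $\hat\Delta_2$ is valid for every $N$.*

*(b) Take any sequence of data sets whose group laws converge to a law with positive variance and correlation $-1/(m-1)<r<1$. Then*
$$
\hat\Delta_2=s\,\sin\Big\{\Big(\theta-\theta_0-\frac{z_\alpha}{\sqrt{2N}}\Big)_+\Big\}+o(N^{-1/2}).
$$

The leading term can be computed from an analysis of variance table. It is positive exactly when the large-sample one-sided test for excess variance rejects, and for $r\ge0$ it gives $\hat\Delta_2^2/s^2\to\Psi_m(r)$.

To assess what is lost by assuming no model, consider the linear-in-means table
$$
Y_i(Z)=X_i+\gamma\cdot(\text{mean of }X\text{ over the group of }i),\qquad\gamma>0.\tag{2}
$$
Here the $X_i$ are i.i.d. with variance $\sigma^2\in(0,\infty)$ and are independent of $Z$. Let $s_\mu=(1+\gamma/m)\sigma$, the limiting standard deviation of the $\mu_i$.

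**Theorem 3.** *Consider the completely randomized design and model (2), with $\gamma>0$ fixed.*

*(a) $\sqrt{2N}(\Delta-\hat\Delta_2)/s_\mu$ converges in law to $\mathcal N(z_\alpha,1)$. In particular, the coverage tends to exactly $1-\alpha$.*

*(b) Let $\tilde\Delta$ have coverage at least $1-\alpha$ in every model (2) with Gaussian $X_i$. In each such model,*
$$
\limsup_N\ \Pr\big\{\sqrt{2N}(\Delta-\tilde\Delta)/s_\mu\le t\big\}\le\Phi(t-z_\alpha)\qquad\text{for all }t>0 .
$$

By (a), Procedure 2 attains the limit in (b) for every $t>0$. An analyst who correctly assumes linearity and normality gains nothing to first order.

## 5 Sharp bounds for binary outcomes

A binary outcome cannot move by a small amount, so Proposition 1 can be far from sharp. Throughout this section there are no attributes, $y\in\{0,1\}^m$, $p=Ey_1$ and $c=\operatorname{Cov}(y_1,y_2)$. We say that a unit *acts* if its outcome is 1.

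### 5.1 Pairs

For $m=2$, let $p_{jk}=\Pr\{y=(j,k)\}$, $t_1=\sqrt{p_{11}}$ and $t_0=1-\sqrt{p_{00}}$. Since $c=p_{11}-p^2=p_{00}-(1-p)^2$, we have $t_0\le p\le t_1$ when $c\ge0$, and the reverse order when $c\le0$.

**Theorem 4.** *For $m=2$ and binary outcomes without attributes,*
$$
D(P)^2=\begin{cases}\min\{t_1(t_1-p),\ (1-t_0)(p-t_0)\},&c\ge0,\\[4pt]\displaystyle\int_{t_1}^{t_0}t(1-t)\,dt,&c\le0.\end{cases}
$$

For $c>0$ the least favorable population has three types: those who always act, those who never act, and those who follow their roommate. It resembles the population of fixed agents and imitators in Glaeser et al. (1996). The two terms correspond to the two ways of settling a room with two followers. For $c<0$, units are ranked and those in the middle act only if they outrank their roommate.

One can view the table as a directed graph, with an arc $i\to j$ when $i$ acts if paired with $j$. Minimizing $E\Delta^2$ then means maximizing the sum of squared out-degrees, given the densities of mutual and empty pairs. The undirected case, $p_{10}=0$, is the asymptotic form of a theorem of Ahlswede and Katona (1978), which our proof uses.

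**Remark 1** (A finite-sample bound). Suppose the design is completely randomized and each outcome depends only on the unit's own roommate. Let $P_N$ be the law of the outcomes that a uniformly chosen ordered pair would have as roommates. The $\mu$-values of this pair can be coupled to agree with two independent draws except with probability $1/N$. Hence $E\Delta^2\ge D(P_N)^2-1/N$.

The observed frequencies of $(1,1)$ and $(0,0)$ are unbiased for those of $P_N$. By (4) in the appendix, applied to indicators centered at $1/2$, their variances are at most $1/N$. With probability at least $1-\alpha$, both errors are therefore at most $\sqrt{2/(N\alpha)}$. Minimizing the formula of Theorem 4 over the laws in this square and subtracting $1/N$ gives a lower confidence bound for $E\Delta^2$.

### 5.2 Larger groups

Let $S=\sum_jy_j$, and let $P_0$ be the law of $m$ independent Bernoulli$(p)$ variables. Let $B,B'$ be independent Binomial$(m-1,p)$ variables, and define
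$$
\phi(k)=\frac{P(S>k)-P_0(S>k)}{m\Pr(B=k)},\qquad k=0,\dots,m-1 .
$$

**Theorem 5.** *Fix $m\ge2$ and $p\in(0,1)$. Let $P$ be an exchangeable law on $\{0,1\}^m$ with mean $p$, at total variation distance $\epsilon$ from $P_0$. Then*
$$
D(P)^2=\tfrac12E|\phi(B)-\phi(B')|+O(\epsilon^{4/3}),
$$
*with a constant depending only on $m$ and $p$. The leading term has exact order $\epsilon$ and is at least $|c|/2$.*

Table 1 evaluates Proposition 1 and Theorem 4. The same correlation carries very different implications for the two kinds of outcome.

**Table 1.** Sharp lower bound $D(P)^2/\operatorname{Var}(y_1)$, in percent, without attributes.

| Within-group law | $r=0.05$ | $r=0.1$ | $r=0.2$ |
|---|---|---|---|
| Gaussian, $m=2$ | 0.06 | 0.25 | 1.01 |
| Gaussian, $m=4$ | 0.18 | 0.69 | 2.57 |
| Gaussian, $m=10$ | 0.47 | 1.66 | 5.46 |
| Binary, $p=1/2$, $m=2$ | 2.53 | 5.12 | 10.46 |

## 6 Discussion

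Dependence within randomly formed groups yields a lower bound on how much peers matter, with no exposure mapping. The target includes everything that the lottery changes. If outcomes also depend on the room or teacher attached to a group, Procedures 1 and 2 remain valid, but $\Delta$ then includes those effects.

Several questions remain. Procedure 2 covers only complete randomization, and reaches $D(P)$ only when the correlation is nonnegative and the moment bound is an equality. We have not determined the best rate at which a valid bound can approach $D(P)$ in general. Unequal group sizes, and an exact formula for binary outcomes with $m\ge3$, are also open.

## Appendix: Proofs

### A.1 Proof of Theorem 1

Two lemmas are needed.

**Lemma A.1.** *We have $d(bu,Z)=b\,d(u,Z)$ for $b>0$, and $|d(u,Z)-d(u',Z)|\le\|u-u'\|/\sqrt N$. The functional $D$ is continuous.*

*Proof.* The first two claims follow from (1) by scaling and the triangle inequality.

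Suppose $P^n\to P$. Then $\pi_a^n\to\pi_a$. If $\pi_a>0$ then $\mathcal W(P^n_a,P_a)\to0$, and if $\pi_a=0$ then $\pi_a^n\int\|y\|^2dP_a^n\to0$. For each fixed $\nu$ with finite second moments, the sum in (1) therefore converges. This gives $\limsup D(P^n)\le D(P)$.

For the reverse inequality, drop the terms with $\pi_a=0$. In the others, $\pi_a^n\ge(1-o(1))\pi_a$. The triangle inequality, applied uniformly in $\nu$, gives $D(P^n)\ge(1-o(1))D(P)-o(1)$. ∎

**Lemma A.2.** *In a symmetric design, $E\,d(u,Z)\le\varepsilon_N$ for every fixed $u\in[-1,1]^N$.*

*Proof.* By symmetry it suffices to fix $Z$ and replace $u$ by a uniform within-stratum rearrangement $u^*$. For each attribute value, let $\nu$ be the empirical law of $u$ in that stratum, and draw $X_i\sim\nu_{A_i}$ independently. Construct $u^*$ by arranging $u$ within each stratum in the order of $X$, breaking ties at random.

In a stratum of size $n$, the sum $\sum_i|u_i^*-X_i|$ is $n$ times the $L^1$ distance between a distribution function on $[-1,1]$ and its empirical version. Its mean is at most $\sqrt n$. Since $|u_i^*-X_i|\le2$,
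$$
E\|u^*-X\|^2/N\le2\sqrt{|\mathbb A|/N}.
$$

Next let $Q=E\hat P(X,Z)$. It has the same attribute marginal as $\hat P(X,Z)$, and its conditional laws are the products in (1). Cut $[-1,1]$ into $J$ equal intervals, which divides $(\mathbb A\times[-1,1])^m$ into $M=(|\mathbb A|J)^m$ cells. The mass that $\hat P(X,Z)$ gives to a cell $C$ is an average of $K$ independent $[0,1]$-valued variables, so its variance is at most $Q(C)/K$. By Cauchy–Schwarz, the total variation distance $T$ between the two cell distributions has mean at most $\frac12\sqrt{M/K}$.

Couple the two laws so that the attribute vectors always agree and the cells agree with probability $1-T$. This gives $d(X,Z)^2\le4/J^2+4T$. By Lemma A.1,
$$
E\,d(u^*,Z)\le2/J+\sqrt2\,(M/K)^{1/4}+\sqrt2\,(|\mathbb A|/N)^{1/4}\le2/J+3(M/K)^{1/4}.\qquad∎
$$

*Part (a).* Let $\tilde\mu$ be $\mu$ clipped at the same level as $\tilde Y$. Clipping is a contraction, so
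$$
\Delta\ge\|\tilde Y-\tilde\mu\|/\sqrt N\ge d(\tilde Y,Z^{\rm obs})-d(\tilde\mu,Z^{\rm obs}).
$$
The vector $\tilde\mu$ is fixed, so the last term has mean at most $\varepsilon_N^{1/2}$ by the two lemmas. Markov's inequality gives validity.

If the group laws converge, the squared outcomes are uniformly integrable, and $\|Y^{\rm obs}-\tilde Y\|^2/N\to0$. Lemma A.1 then gives $\hat\Delta_1\to D(P)$. Because $\alpha$ is arbitrary, we also obtain
$$
\Delta\ge D(P)-o_p(1).\tag{3}
$$

*Part (b).* Write $D=D(P)$, fix $\eta>0$, and take a baseline $x$ with cost at most $D^2+\eta$. After a random permutation of coordinates, we may assume that $(a_j,y_j,x_j)_j$ is exchangeable.

We build a random table independently of $Z$. Draw $X_i\sim\nu_{A_i}$ independently. For every set $C$ of $m$ units, draw a vector $Y_C$ from the conditional law of $y$ given $(a,x)=(A_C,X_C)$, independently over $C$. Set $Y_C=0$ if $A_C$ has probability zero under $P$. The members of $C$ receive the outcomes $Y_C$ whenever $C$ is a group.

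Given $Z$, the pairs $(X_C,Y_C)$ of its groups are independent. The data are therefore sampled from $P$, and their law does not depend on $\eta$. The law of large numbers gives $\hat P(Y^{\rm obs},Z^{\rm obs})\to P$ in probability, so (3) holds. Also $E\|Y^{\rm obs}-X\|^2/N$ converges to the cost of $x$.

Given the table and $X$, the vector $\mu$ minimizes $E\|Y(Z)-u\|^2$ over fixed $u$. Hence $\limsup E\Delta^2\le D^2+\eta$. By (3) and bounded convergence, $E(D^2-\Delta^2)_+\to0$, so $\limsup E(\Delta^2-D^2)_+\le\eta$. Applying validity conditionally on the table,
$$
\limsup\Pr(\tilde\Delta>D+\epsilon)\le\alpha+\limsup\Pr(\Delta>D+\epsilon)\le\alpha+\eta/\epsilon^2 .
$$
Let $\eta\to0$. ∎

### A.2 Proof of Proposition 1

Write a baseline as $x_j=f(a_j)+\tilde x_j$, where $\tilde x$ is a baseline with $E(\tilde x\mid a)=0$. Then
$$
E(y_j-x_j)^2=E\{E(y_j\mid a)-f(a_j)\}^2+E(e_j-\tilde x_j)^2 .
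$$
We may choose $f$ and $\tilde x$ separately, and the first term has minimum $V_W$. The same decomposition applied to $P^e$ shows that the second term, averaged over $j$, has infimum $D(P^e)^2$.

Equip random vectors with the norm $|u|^2=m^{-1}E\|u\|^2$, and let $H$ project $\mathbb R^m$ onto the constants. The coordinates of $\tilde x$ are uncorrelated, so $|H\tilde x|=|\tilde x|\sin\vartheta_0$ with $\sin^2\vartheta_0=1/m$. Similarly $|He|=|e|\sin\vartheta$ with $\sin^2\vartheta=\{1+(m-1)r\}/m$. Applying Cauchy–Schwarz to the $H$ and $I-H$ components gives $\langle e,\tilde x\rangle\le|e|\,|\tilde x|\cos(\vartheta-\vartheta_0)$. Therefore
$$
|e-\tilde x|^2\ge|e|^2\sin^2(\vartheta-\vartheta_0)=\Psi_m(r)\,Ee_1^2 .
$$
If $e=x+\gamma Hx$ with $\gamma\ge-1$, both Cauchy–Schwarz inequalities are equalities for positive multiples of $x$. The multiple closest to $e$ attains the bound. ∎

### A.3 Proofs of Lemma 1 and Theorem 2

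*Proof of Lemma 1.* Let $I_{ij}$ indicate that $i$ and $j$ share a group, so that $EI_{ij}=(m-1)/(N-1)$. Let $c_0,c_1,c_2$ be the covariances of these indicators for identical, overlapping and disjoint pairs. Since $\sum_{j\ne i}I_{ij}=m-1$,
$$
c_0+(N-2)c_1=0,\qquad2c_1+(N-3)c_2=0 .
$$
For a symmetric array $(b_{ij})_{i\ne j}$ with zero row sums, expanding the variance gives
$$
\operatorname{Var}\sum_{i<j}b_{ij}I_{ij}=(c_0-2c_1+c_2)\sum_{i<j}b_{ij}^2=c_0\,\frac{N-1}{N-3}\sum_{i<j}b_{ij}^2 .
$$
Any symmetric array is the orthogonal sum of such an array and one of the form $f_i+f_j$, and the latter contributes a constant. Hence, for every array,
$$
\operatorname{Var}\sum_{i<j}b_{ij}I_{ij}\le\frac{m^2\sigma_N^2}{2}\sum_{i<j}b_{ij}^2 .\tag{4}
$$
Now $R^2(u,Z)=m^{-1}(1+2\sum_{i<j}u_iu_jI_{ij})$, and $2\sum_{i<j}u_iu_j=-1$ gives the mean $\rho$. The two inequalities follow from (4), because $\sum_{i<j}u_i^2u_j^2\le\frac12$ and
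$$
\sum_{i<j}(u_iu_j-v_iv_j)^2\le\tfrac12\|uu^\top-vv^\top\|_F^2=1-\langle u,v\rangle^2 .\qquad∎
$$

*Proof of Theorem 2(a).* If $\mu$ is constant, then $\Delta\ge s\ge\hat\Delta_2$. Otherwise consider
$$
p^*=\Pr\{R^2(\mu,Z')\ge R^2(\mu,Z^{\rm obs})\mid Z^{\rm obs}\}.
$$
This is a randomization $p$-value for the fixed vector $\mu$, so $\Pr(p^*>\alpha)\ge1-\alpha$. In the degenerate cases the procedure reports zero. In all others, set $\xi=(\langle\mu^\circ,v_B\rangle,\langle\mu^\circ,v_W\rangle)$. Then $R^2(\mu,Z^{\rm obs})\ge\xi_1^2$ and $\kappa(\xi)=1-\langle\mu^\circ,v\rangle^2$. For every $t>0$, Lemma 1 gives
$$
p^*\le G(\xi_1^2-t)+\Pr\{R^2(\mu,Z')-R^2(v,Z')>t\mid Z^{\rm obs}\}\le G(\xi_1^2-t)+2\sigma_N^2\kappa(\xi)/t^2 .
$$
So $\xi$ is retained whenever $p^*>\alpha$. In that case
$$
\hat\Delta_2^2\le s^2\{1-\langle(Y^{\rm obs})^\circ,\mu^\circ\rangle^2\}\le\Delta^2,
$$
since the middle term is the mean squared residual from regressing $Y^{\rm obs}$ on $\mu$ and a constant. ∎

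Part (b) needs a permutation central limit theorem, which we derive from Lemma 1 by the rank coupling of Hájek (1961).

**Lemma A.3.** *Let $v$ run through centered unit vectors such that the empirical law of $(\sqrt Nv_i)_i$ converges in $\mathcal W$ to a law $\nu$. For uniform $Z$, $\{R^2(v,Z)-\rho\}/\sigma_N$ converges in law to $\mathcal N(0,1)$.*

*Proof.* The law $\nu$ has mean 0 and variance 1. Let the $X_i$ be i.i.d. from $\nu$ and independent of $Z$. Then
$$
R^2(X,Z)-\frac1m=\frac{(2/m)\sum_{i<j}X_iX_jI_{ij}-(1-1/m)N\bar X^2}{\sum_iX_i^2-N\bar X^2}.
$$
Given $Z$, the first term of the numerator is a sum of $K$ i.i.d. centered variables with total variance $2N(m-1)/m^2$. The ordinary central limit theorem thus proves the claim with $X$ in place of $v$.

Let $X^*$ be $X$ rearranged in the order of $v$. Since $Z$ is uniform, $R^2(X^*,Z)$ has the law of $R^2(X,Z)$. Both empirical laws converge to $\nu$ in $\mathcal W$, so $\|X^*/\sqrt N-v\|\to0$ in probability. Lemma 1, applied conditionally on $X$, gives $R^2(X^*,Z)-R^2(v,Z)=o_p(\sigma_N)$. ∎

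*Proof of Theorem 2(b).* By hypothesis, $s$ converges to a positive limit and $\theta$ to a point of $(0,\pi/2)$. Each $\sqrt Nv_i$ is an affine function of $Y_i^{\rm obs}$ and its group mean, with convergent coefficients, so Lemma A.3 applies. Put $\theta_c=\theta_0+c/\sqrt{2N}$. For each fixed $c$,
$$
\sin^2\theta_c=\rho+(c+o(1))\sigma_N,\qquad G\{\rho+(c+o(1))\sigma_N\}\to1-\Phi(c).
$$

First fix $c<z_\alpha$. Let $\varphi=\min(\theta,\theta_c)$ and $\xi=(\sin\varphi,\cos\varphi)$. Then $\mathrm{pval}(\xi)\ge G(\sin^2\theta_c)>\alpha$ for large $N$, and so $\hat\Delta_2\le s\sin\{(\theta-\theta_c)_+\}$.

Next fix $c>z_\alpha$. Suppose that $\hat\Delta_2<s\sin\{(\theta-\theta_c)_+\}$ along a subsequence. Then $\theta>\theta_c$, and some retained $\xi$ satisfies, after replacing $\xi$ by $-\xi$ if necessary,
$$
\cos(\theta-\theta_c)<\xi_1\sin\theta+\xi_2\cos\theta\le\cos(\theta-\varphi),\qquad\varphi=\arcsin|\xi_1| .\tag{5}
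$$
This forces $\varphi>\theta_c$. Taking $t=2\sigma_N/\sqrt\alpha$ in the definition of $\mathrm{pval}$ shows that $G(\xi_1^2-t)>\alpha/2$. Chebyshev's inequality then gives $\xi_1^2\le\rho+O(\sigma_N)$, and so $\varphi-\theta_0\to0$.

The two ends of (5) therefore differ by $o(1)$, which implies
$$
(\sin\varphi-\xi_1)\sin\theta+(\cos\varphi-\xi_2)\cos\theta\to0 .
$$
Both terms are nonnegative, so $\xi-(\sin\theta_0,\cos\theta_0)\to0$ and $\kappa(\xi)\to0$. Taking $t=(c-z_\alpha)\sigma_N/2$ now gives
$$
\mathrm{pval}(\xi)\le G(\sin^2\theta_c-t)+o(1)\to1-\Phi\{(c+z_\alpha)/2\}<\alpha,
$$
a contradiction. Letting $c\to z_\alpha$ from both sides proves the expansion. ∎

### A.4 Proof of Theorem 3

*Part (a).* Let $\lambda=1+\gamma$, let $s_X^2$ be the empirical variance of $X$, and let $\sin^2\theta_X=R^2(X,Z^{\rm obs})$. In model (2),
$$
s\sin\theta=\lambda s_X\sin\theta_X,\qquad s\cos\theta=s_X\cos\theta_X .
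$$
On centered vectors $E\Pi_Z=\rho I$, so $Y^{\rm obs}-\mu=\gamma(\Pi_{Z^{\rm obs}}-\rho I)(X-\bar X\mathbf 1)$. Consequently
$$
\Delta^2=\gamma^2s_X^2\{\sin^2\theta_X\cos^2\theta_X+(\sin^2\theta_X-\rho)^2\}=s^2\sin^2(\theta-\theta_X)+O_p(N^{-1}).
$$
The first step in the proof of Lemma A.3 and the delta method give $\sqrt{2N}(\theta_X-\theta_0)\to\mathcal N(0,1)$. Also $\theta-\theta_X$ has a positive limit, and
$$
s\cos(\theta-\theta_X)=s_X(1+\gamma\sin^2\theta_X)\to s_\mu
$$
in probability. The group laws converge in probability to a law with $0<r<1$. Theorem 2(b), applied along almost surely convergent subsequences, and the mean value theorem give
$$
\Delta-\hat\Delta_2=s_\mu\big(\theta_0-\theta_X+z_\alpha/\sqrt{2N}\big)+o_p(N^{-1/2}).
$$

*Part (b).* The formula for $Y^{\rm obs}-\mu$ shows that $\Delta$ is a function of $\lambda$ and the data:
$$
\Delta=f(\lambda),\qquad f(\lambda)=(\lambda-1)\,s\,\big\{(1-\rho)^2\lambda^{-2}\sin^2\theta+\rho^2\cos^2\theta\big\}^{1/2}.
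$$
Let $q=\sqrt{m-1}/m$. Direct differentiation shows that $\partial f/\partial\log\lambda\to qs_\mu$ in probability, uniformly on shrinking neighborhoods of the true $\lambda$. Fix $t'>t$, and put $h=t'/(q\sqrt{2N})$ and $\lambda'=\lambda e^{-h}$. Then $\sqrt{2N}\{\Delta-f(\lambda')\}/s_\mu\to t'$ in probability. Up to an event of vanishing probability, the event in (b) therefore implies $\tilde\Delta>f(\lambda')$.

By coverage, this last event has probability at most $\alpha$ in any Gaussian model with parameter $\lambda'$. Choose the one with standard deviation $\sigma'=\sigma e^{h/m}$ and the same mean outcome. Given $Z$, the outcomes minus their expectation have $K$ independent between-group coordinates with standard deviation $\lambda\sigma$, and $N-K$ independent within-group coordinates with standard deviation $\sigma$. Passing to $(\lambda',\sigma')$ changes the log standard deviations by $-(1-1/m)h$ and $h/m$.

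The Fisher information for a normal log standard deviation is 2. The log likelihood ratio is therefore asymptotically normal with variance
$$
2h^2\{K(1-1/m)^2+(N-K)/m^2\}=2Nq^2h^2=t'^2,
$$
and mean $\pm t'^2/2$ under the two models. The Neyman–Pearson lemma bounds the limiting probability of the event by $\Phi(t'-z_\alpha)$. Let $t'\downarrow t$. ∎

### A.5 Proof of Theorem 4

Both sides are continuous in $P$ and vanish when $c=0$. We may thus assume $c\ne0$ and $p_{00},p_{10},p_{11}>0$.

**Upper bounds.** Suppose $y=(g(U_1,U_2),g(U_2,U_1))$ for i.i.d. types $U_j$. Then $x_j=E(y_j\mid U_j)$ is a baseline with cost $E\operatorname{Var}(y_1\mid U_1)$.

For $c<0$, take uniform types. Let unit 1 act if $U_1\le t_1$, or if $U_1\le t_0$ and $U_1<U_2$. Both units act with probability $t_1^2$, and neither acts with probability $(1-t_0)^2$. The conditional probability of acting is $1-U_1$ on $(t_1,t_0]$, and is 0 or 1 elsewhere. The cost is the stated integral.

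For $c>0$, let $k=p_{10}/(1-t_1)$. Since $p_{10}=p-t_1^2$ and $p\le t_1$, we have $k\le t_1$. Let a fraction $k$ always act and a fraction $1-t_1$ never act. Let the remaining units act unless paired with one who never acts. This produces $P$, at cost
$$
(t_1-k)\,t_1(1-t_1)=t_1(t_1-p).
$$
Exchanging the outcome labels gives the other term of the minimum.

**Reduction to a threshold rule.** Take any baseline. By adding arbitrarily small independent Gaussian noise, we may assume that its common marginal has a positive density. For $\lambda=(\lambda_1,\lambda_2)$, let $\Lambda(y)$ equal $0$, $\lambda_1$ or $\lambda_1+\lambda_2$ according as $y_1+y_2$ is 0, 1 or 2. Let $y^*$ be the almost surely unique maximizer of $x\cdot y-\Lambda(y)$ over $\{0,1\}^2$.

The function
$$
\lambda\mapsto E\max_y\{x\cdot y-\Lambda(y)\}+E_P\Lambda(y)
$$
is convex and differentiable. It is coercive, because all three totals have positive probability under $P$. At a minimizer, the first-order conditions say that $y^*\sim P$. Then $E\Lambda(y)=E\Lambda(y^*)$, so $E\,x\cdot y\le E\,x\cdot y^*$. The cost of the baseline is therefore at least $E(y_1^*-x_1)^2$, and hence at least
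$$
C=E\operatorname{Var}(y_1^*\mid x_1).
$$

**The case $\lambda_1\le\lambda_2$.** The unit with the larger $x$ acts exactly when its $x$ exceeds $\lambda_1$. The other unit acts exactly when its $x$ exceeds $\lambda_2$. This is the first construction above, with $U_j$ the upper-tail probability of $x_j$. Hence $t_1\le t_0$, so $c<0$, and $C$ equals the integral.

**The case $\lambda_1>\lambda_2$.** Call a unit high if $x>\lambda_1$, low if $x<\lambda_2$, and middle otherwise. Let $h,l,w$ be the three probabilities. High units always act and low units never act. A middle unit acts with a high partner and does not act with a low one. Two middle units both act if $x_1+x_2>\lambda_1+\lambda_2$, and otherwise neither does.

Given that both units are middle, let $q$ be the probability that they act, and let $\delta$ be the conditional probability given $x_1$. Then
$$
p_{10}=hl,\qquad p_{00}=(1-h)^2-w^2q\ge l^2,\qquad h^2\le p_{11}\le(1-l)^2 .
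$$
In particular $c=p_{11}p_{00}-p_{10}^2\ge0$, so $c>0$. A middle unit acts with conditional probability $h+w\delta$, and so
$$
C=wh(1-h)+w^2q(1-2h)-w^3E\delta^2 .
$$

Ahlswede and Katona (1978) prove the following. Among graphs with given numbers of vertices and edges, the sum of squared degrees is maximized by a quasi-complete graph or by the complement of one. A quasi-complete graph consists of a clique, one further vertex joined to part of it, and isolated vertices.

Apply this result to the graph on $n$ independent middle units in which acting pairs are joined, and let $n\to\infty$. It follows that
$$
E\delta^2\le q^{3/2}\qquad\text{or}\qquad E(1-\delta)^2\le(1-q)^{3/2}.
$$
Exchanging the outcome labels swaps these alternatives and leaves the claimed bound unchanged, so assume the first.

Put $g=1-h$, so that $w^2q=g^2-p_{00}$ and $wh=g(1-g)-p_{10}$. Substitution gives
$$
C\ge F(g):=g^3-(g^2-p_{00})^{3/2}-g(p_{10}+2p_{00})+p_{00}.
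$$
The derivative
$$
F'(g)=\frac{3p_{00}}{1+\sqrt{1-p_{00}/g^2}}-p_{10}-2p_{00}
$$
is decreasing, so $F$ is concave for $g\ge\sqrt{p_{00}}$. From $p_{11}\le(1-l)^2$ we get $l\le1-t_1$, and thus $h\ge k$. So $g$ lies in $[\sqrt{p_{00}},1-k]$, and $F(g)$ is at least the smaller endpoint value. Using $(1-k)^2-p_{00}=(t_1-k)^2$, these values are
$$
F(\sqrt{p_{00}})=(1-t_0)(p-t_0),\qquad F(1-k)=t_1(t_1-p).\qquad∎
$$

### A.6 Proof of Theorem 5

Let $\Gamma=\frac12E|\phi(B)-\phi(B')|$. The linear map $P-P_0\mapsto\phi$ is injective, and $E\phi(B)=0$ because the two laws have the same mean. As $\Gamma$ is a norm on such functions, it has exact order $\epsilon$.

Summation by parts gives, for any function $f$,
$$
E_Pf(S)-E_{P_0}f(S)=m\,E[\{f(B+1)-f(B)\}\phi(B)].\tag{6}
$$
Taking $f(S)=\binom S2$ yields $(m-1)c=E[(B-B')\{\phi(B)-\phi(B')\}]$. Hence $|c|\le2\Gamma$. For the expansion, we may assume that $\epsilon$ is small and positive.

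**Upper bound.** Take independent uniform variables $U_j$. Put $\zeta_j=\mathbb 1\{U_j\le p\}$, $B_j=\sum_{i\ne j}\zeta_i$, and
$$
y_j'=\mathbb 1\{U_j\le p+\phi(B_j)\}.
$$
We have $y_j'\ne\zeta_j$ only if $|U_j-p|\le\max|\phi|$. Two or more coordinates therefore differ with probability $O(\epsilon^2)$, and
$$
\Pr\Big(\sum_jy_j'>k\Big)-P_0(S>k)=m\Pr(B=k)\,\phi(k)+O(\epsilon^2).
$$
Thus the exchangeable law of $y'$ is within $O(\epsilon^2)$ of $P$ in total variation.

The baseline $x_j=E(y_j'\mid U_j)$ has cost $\int\Pr\{\phi(B)\ge t\}\Pr\{\phi(B)<t\}\,dt=\Gamma$ for $y'$. We can change $y'$ on an event of probability $O(\epsilon^2)$ so that it has law $P$. All variables lie in $[0,1]$, so $D(P)^2\le\Gamma+O(\epsilon^2)$.

**Lower bound.** Take a baseline of cost $V\le D(P)^2+\epsilon^2=O(\epsilon)$, jointly exchangeable with $y$. Replacing $x_j$ by $E(y_j\mid x_j)$ does not increase the cost. We may thus assume $E(y_j\mid x_j)=x_j$ and $V=E\,x_1(1-x_1)$.

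Now put $\zeta_j=\mathbb 1\{x_j>1/2\}$ and $B_j=\sum_{i\ne j}\zeta_i$. The $\zeta_j$ are i.i.d. Bernoulli$(p')$, with $|p'-p|\le E\min(x_1,1-x_1)\le2V$. Define
$$
\tau(k)=E\operatorname{sign}\{\phi(k)-\phi(B)\},\qquad f(n)=\sum_{k<n}\tau(k).
$$
Then $|\tau|\le1$, $E\tau(B)=0$ and $E\tau(B)\phi(B)=\Gamma$. The polynomial $p'\mapsto Ef(\sum_j\zeta_j)$ has bounded coefficients, and its derivative at $p$ is $mE\tau(B)=0$. With (6), this gives
$$
E f\Big(\sum_jy_j\Big)-Ef\Big(\sum_j\zeta_j\Big)=m\Gamma+O(\epsilon^2).\tag{7}
$$

For $0<\eta<1/2$, call $j$ *undecided* if $\eta\le x_j\le1-\eta$. This has probability at most $2V/\eta$, independently across $j$. To bound the left side of (7), change $\zeta$ into $y$ in two stages, starting with the undecided coordinates.

Except on an event of probability $O(\epsilon^2/\eta^2)$, at most one coordinate $j$ is undecided. Changing it adds $(y_j-\zeta_j)\tau(B_j)$ to $f$. Given $x_j$, the law of $B_j$ is within $O(\epsilon)$ of that of $B$, so $E\{\zeta_j\tau(B_j)\mid x_j\}=O(\epsilon)$. Let $(\tilde y_j,\tilde B_j)$ be a conditionally independent copy of $(y_j,B_j)$. By antisymmetry of the sign,
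$$
E\{y_j\tau(B_j)\mid x_j\}=E\big[y_j(1-\tilde y_j)\operatorname{sign}\{\phi(B_j)-\phi(\tilde B_j)\}\mid x_j\big]+O(\epsilon)\le x_j(1-x_j)+O(\epsilon).
$$

In the second stage, changing any remaining coordinate adds at most $|y_j-\zeta_j|$. Its conditional mean given $x_j$ is $\min(x_j,1-x_j)\le x_j(1-x_j)/(1-\eta)$.

Summing over $j$ and using (7),
$$
\Gamma\le\frac V{1-\eta}+O(\epsilon^2/\eta^2).
$$
The choice $\eta=\epsilon^{1/3}$ gives $D(P)^2\ge\Gamma-O(\epsilon^{4/3})$. ∎
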